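\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Loss}{\mathcal{L}}

\title{Damping Matters: The Sharp Price of a Negative Real Part\\ in State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Li proposed giving the eigenvalues of a state space model (SSM) a zero real part, so that it can recall the beginning of a sequence of fixed length $L$. They did not quantify how much this can help. We determine the answer at the level of approximation. Specifically, we: (1) give a closed formula for the best loss on their shifting task, asymptotically sharp for every timescale $\Delta$ and every list of non-positive real parts; (2) deduce that a common real part $-\gamma$ costs $\frac L2\tanh\frac{\gamma\Delta}{2}$ states, in addition to the $\frac12\sqrt{L\log(1/\eta)}$ states needed for loss $\eta$; (3) identify the limiting optimal loss at state size of order $\sqrt L$, for general autocorrelated inputs and general targets on the early tokens. The cost of damping is paid again at each frequency that the model uses, and the best frequency can be the one where the input has the least power.
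\end{abstract}

\section{Introduction}

A diagonal state space model convolves its input with a sum of complex exponentials. Standard initializations give all eigenvalues the real part $-1/2$ \cite{gu}. The kernel then decays, which makes distant tokens hard to recall \cite{curse}. Liu and Li \cite{liuli} observed that decay is unnecessary when all sequences have the same length $L$. They showed that a zero real part is stable at initialization if the timescale $\Delta$ is matched to the input autocorrelation, which for white noise means $\Delta=O(L^{-1/2})$. Their motivating example is the \emph{shifting task}, in which the last output must reproduce the first token. Their evidence on this task is a qualitative argument, supported by experiments on related tasks. This leaves the following question.

\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape\bfseries
Given the real parts and the timescale, how well can an SSM with $m$ states recall the start of a sequence of length $L$, and how many states does a zero real part save?}}
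\end{center}

Decay alone does not answer this, because damped modes can combine into a kernel that peaks long after each mode has faded. A lower bound must allow arbitrarily large read-out vectors and arbitrary, possibly colliding, frequencies. We prove such a bound and match it. Our contributions are as follows.
\begin{itemize}
\item In Section \ref{sec:law}, we show that the optimal loss on white noise is $e^{-\Psi_L}$ up to explicit error terms. Here $\Psi_L$ is a one-dimensional integral that depends on the real parts and the timescale.
\item In Section \ref{sec:price}, we find the required state size. Changing the real part from $-1/2$ to zero saves about $\Delta L/8$ states. For $\Delta=O(L^{-1/2})$, this is at most a constant factor.
\item In Section \ref{sec:auto}, we solve the limiting problem for stationary inputs and general targets. The patterns that the model can apply to the early tokens form the model space of an explicit singular inner function.
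\end{itemize}

\section{Related Works}

\textbf{Recall in linear recurrences.}
Fran\c{c}ois, Orvieto and Bach \cite{fob} proved that a stable filter with $n$ poles has loss at least $1-n/(K+1)$ when recalling white noise at lag $K$. They also treated autoregressive inputs. Their sequences are infinite, so the kernel is penalized beyond lag $K$ as well, and their bound does not apply to fixed-length tasks. Ran-Milo et al.\ \cite{ranmilo} separate real from complex SSMs on a finite horizon through dimension and parameter size. Cao \cite{cao} studies the placement of real decay rates for kernel approximation.

\textbf{Inequalities for exponential sums.}
The shifting task is a discrete endpoint inequality. K\'os \cite{kos}, building on Hal\'asz \cite{halasz}, proved $|F(0)|\le 2n\|F\|_{L^2[0,1]}$ for sums of $n$ exponentials that are largest in modulus at $1$. Denisov lowered the factor $2$ to $\pi/2$, using polynomials of Lachance, Saff and Varga \cite{lsv}; see Erd\'elyi \cite{erdelyi}, who also notes that polynomials force a factor of at least $1$. In our setting that method gives a loss of at least $\exp(-(\pi^2+o(1))m^2/L)$ for $m=o(L)$. The scale $m\asymp\sqrt L$ is therefore implicit in this literature, but the bound does not depend on the damping. For real parts at most $-1/2$, \cite[Theorem 3.1]{erdelyi} confines almost all the energy of $n$ exponentials to times below $9n$. The sharp threshold for our task turns out to be $4n$. Extrapolation of undamped sums is studied in \cite{zhang}.

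\textbf{Borrowed techniques.}
Giving each pole its own share of the degree of a dual polynomial goes back to \cite{halasz,kos}. We divide the degree between logarithmic potentials and form a polynomial only after adding them, which avoids losing a constant factor. Green functions of arcs and the discretization of measures at centers of mass are classical \cite{safftotik,totik}. When all poles coincide, our loss is a ratio of Toeplitz determinants whose large deviations are known from last passage percolation \cite{johansson,baik}. To our knowledge, the matching bound over \emph{all} frequencies with arbitrary damping, and the limit in Theorem \ref{thm:limit}, are new.

\section{Preliminaries}

\textbf{Model.}
We use the diagonal SSM of \cite{liuli} with zero-order hold discretization. For $w,c\in\mathbb C^m$ and $\Delta>0$, its final output is
\begin{equation}\label{eq:model}
y_L=\sum_{k=0}^{L-1}v_kx_k,\qquad
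v_k=\Re\sum_{j=1}^m\frac{e^{\Delta w_j}-1}{w_j}\,c_j\,e^{\Delta w_j(L-1-k)},
\end{equation}
where the fraction means $\Delta$ if $w_j=0$. We write
\[
\Re(w_j)=-\gamma_j\le0,\qquad \beta_j=\tanh(\gamma_j\Delta/2).
\]

\textbf{Loss.}
We identify a sequence $(v_k)$ with the function $v(z)=\sum_kv_kz^k$ in the Hardy space $H^2$, whose norm is denoted $\|\cdot\|$. Let $\sigma$ be normalized arc length on the unit circle. The input is real, centered and stationary, with spectral density $f$ bounded above and away from zero. The label is $y_L^*=\sum_{k<L}g_kx_k$, where $g\in H^2$ is fixed and has real coefficients. If $g_L$ is the truncation of $g$ to degrees below $L$, the loss and its optimal value are
\[
\Loss=\mathbb E(y_L-y_L^*)^2=\int|g_L-v|^2f\,d\sigma,\qquad
\Loss^*=\inf_{\Im(w),\,c}\Loss .
\]
Thus $\Loss^*$ is the best loss compatible with the given real parts and timescale. The shifting task is $g=1$, and white noise is $f=1$.

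\section{Main Results}

\subsection{The optimal loss for arbitrary real parts}\label{sec:law}

For $\lambda\ge0$ and real $N>2m$, define
\begin{equation}\label{eq:psi}
T(\lambda)=\sum_{j=1}^m\frac{2}{\sqrt{1-(1-\beta_j^2)e^{-\lambda}}},\qquad
\Psi_N=\int_0^\infty\big(T(\lambda)-N\big)_+\,d\lambda .
\end{equation}

\begin{theorem}\label{thm:law}
Consider the shifting task on white noise, with $L\ge8$ and $1\le m\le L/4$. Put $\varepsilon=(2m/L)^{1/3}+L^{-1/4}$. For all $\Delta>0$ and $\gamma_1,\ldots,\gamma_m\ge0$,
\[
\exp\Big(-\big(\sqrt{\Psi_L}+32\varepsilon\big)^2\Big)\ \le\ \Loss^*\ \le\ \sqrt{\frac{L+2m}{L-2m}}\;e^{-\Psi_L}.
\]
The upper bound is obtained by letting all imaginary parts tend to zero.
\end{theorem}

The proof is in Appendix \ref{app:law}. The theorem gives $\Loss^*=e^{-\Psi_L}+O(\varepsilon)$, uniformly in the timescale and the real parts. It also gives $\log(1/\Loss^*)\sim\Psi_L$ whenever $\Psi_L\to\infty$, even if $m$ is proportional to $L$.

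The exponent vanishes exactly when $L$ is at least the \emph{memory horizon}
\[
T(0)=2\sum_{j=1}^m\coth(\gamma_j\Delta/2).
\]
Suppose that $m=o(L)$ and $L\ge T(0)$. Then no frequencies or read-out do asymptotically better than the zero output. For real part $-1/2$ and small $\Delta$, the horizon is about $8m/\Delta$.

\begin{remark}
The lower bound holds for any model with non-positive real parts, so it also constrains the parameters at the end of training. By discarding the last coordinate, the bound for length $L-1$ applies to the target $x_0+x_{L-1}$ used in the experiments of \cite{liuli}.
\end{remark}

\subsection{The number of states saved by a zero real part}\label{sec:price}

For $0\le\beta\le p<1$, let
\begin{equation}\label{eq:d}
d(p,\beta)=(1+p)\log\frac{1+p}{1+\beta}+(1-p)\log\frac{1-p}{1-\beta}
=2\int_\beta^p\frac{p-s}{1-s^2}\,ds .
\end{equation}
This is twice the relative entropy between random signs with means $p$ and $\beta$.

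\begin{corollary}\label{cor:states}
In Theorem \ref{thm:law}, let all real parts equal $-\gamma$, and put $\beta=\tanh(\gamma\Delta/2)$. Then $\Psi_L=L\,d(2m/L,\beta)$ if $2m>\beta L$, and $\Psi_L=0$ otherwise. Fix $\eta\in(0,1)$, and let $L\to\infty$ with $\gamma\Delta\to0$. The least state size for which $\Loss^*\le\eta$ is
\[
\frac L2\tanh\frac{\gamma\Delta}{2}+\frac12\sqrt{L\log(1/\eta)}+o(\sqrt L).
\]
\end{corollary}

The price of damping is additive, and to this order it is independent of the accuracy. Take $\gamma=1/2$ and the four timescales compared in \cite{liuli}. A zero real part then saves the following numbers of states, to leading order.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\Delta$ & $L^{-1}$ & $L^{-3/4}$ & $L^{-1/2}$ & $L^{-1/4}$\\
\hline
States saved & $o(L^{1/2})$ & $o(L^{1/2})$ & $L^{1/2}/8$ & $L^{3/4}/8$\\
\hline
\end{tabular}
\end{center}
The ratio of the two state sizes diverges exactly when $\Delta\sqrt L\to\infty$. These are the timescales that the stability rule of \cite{liuli} excludes for a zero real part.

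\begin{remark}
The constant $32$ makes our lower bound useful only for large problems, but the upper bound is effective at small sizes. The synthetic experiment in \cite{liuli} has $L=128$, $m=32$ and $\Delta=L^{-1/2}$. With $\gamma=1/2$ we get $\Psi_L>29$, so the damped model can represent the distant spike with loss below $10^{-12}$. This suggests that the failure observed there comes from optimization.
\end{remark}

\subsection{Autocorrelation determines the imaginary part}\label{sec:auto}

We now allow general $f$ and $g$. Let all real parts equal $-\gamma$, and consider the scale at which the two terms of Corollary \ref{cor:states} compete:
\begin{equation}\label{eq:scale}
L\to\infty,\qquad \frac{2m}{\sqrt L}\to\nu\in(0,\infty),\qquad \frac{\gamma\Delta\sqrt L}{2}\to\tau\in[0,\infty).
\end{equation}
The \emph{frequency measure} $\mu_L$ of a model puts mass $L^{-1/2}$ at each of the $2m$ points $e^{\pm i\Delta\Im(w_j)}$. Let $\mathcal M_\nu$ be the set of positive measures on the circle that have mass $\nu$ and are invariant under conjugation. For $\mu\in\mathcal M_\nu$, set
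\[
S_\mu(z)=\exp\Big(-\frac12\sum_{\zeta}\big(\mu\{\zeta\}-\tau\big)_+^2\,\frac{\zeta+z}{\zeta-z}\Big),
\]
where the sum is over the atoms of $\mu$. This is a singular inner function. Define
\[
K_\mu=H^2\ominus S_\mu H^2,\qquad J(\mu)=\min_{v\in K_\mu}\int|g-v|^2f\,d\sigma .
\]

\begin{theorem}\label{thm:limit}
Under \eqref{eq:scale},
\[
\Loss^*\longrightarrow\min_{\mu\in\mathcal M_\nu}J(\mu).
\]
Moreover, every sequence of models with $\mu_L\to\mu$ weakly satisfies $\liminf\Loss\ge J(\mu)$.
\end{theorem}

The proof is in Appendix \ref{app:limit}. Only atoms of $\mu$ contribute. Frequencies spread over a band of fixed width are therefore useless at this scale, even with a zero real part. Damping removes mass $\tau$ from \emph{every} atom, so for $\tau>0$ fewer than $\nu/\tau$ atoms contribute. If $\nu\le\tau$, then $K_\mu=\{0\}$, and the zero output is asymptotically optimal for every $f$ and $g$.

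The limit can be computed in examples. The first covers the i.i.d.\ and Ornstein--Uhlenbeck inputs of \cite{liuli}.

\begin{proposition}\label{prop:examples}
Consider the shifting task under \eqref{eq:scale}, and put $A=(\nu-\tau)_+^2$.
\begin{enumerate}
\item[(a)] If $\mathbb E[x_jx_k]=\phi^{|j-k|}$ with $0\le\phi<1$, then $\Loss^*\to(1-\phi^2)/(e^A-\phi^2)$.
\item[(b)] If $f(\zeta)=|1+\phi\zeta|^2$ with $0<\phi<1$, then
\[
\Loss^*\to e^{-A}\left(\phi^2+\frac{1-\phi^2}{1-\phi^2e^{-A(1+\phi)/(1-\phi)}}\right).
\]
For $\nu>\tau$, the only minimizer of $J$ puts all its mass at $-1$.
\end{enumerate}
\end{proposition}

In (b), neighboring tokens are positively correlated, and the spectrum is smallest at frequency $\pi$. Yet every asymptotically optimal sequence of models concentrates its states at that frequency. The proof is in Appendix \ref{app:examples}.

\section{Conclusion}

We have determined how much a zero real part can improve approximation on the shifting task, and how damping, frequencies and autocorrelation interact at state size of order $\sqrt L$. Our constructions use nearly coincident poles and unrestricted read-outs, and we do not claim that gradient descent finds them. We leave open whether equal frequencies are exactly optimal on white noise for all dampings at finite $L$. Spectral densities with zeros also remain to be treated.

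\begin{thebibliography}{99}\small
\bibitem{baik} J. Baik, P. Deift, K. McLaughlin, P. Miller, X. Zhou. Optimal tail estimates for directed last passage site percolation with geometric random variables. \emph{Adv. Theor. Math. Phys.} 5, 2001.
\bibitem{cao} Y. Cao. Optimal decay spectra for linear recurrences. arXiv:2604.07658.
\bibitem{erdelyi} T. Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315.
\bibitem{fob} A. Fran\c{c}ois, A. Orvieto, F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287.
\bibitem{garnett} J. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{gu} A. Gu, A. Gupta, K. Goel, C. R\'e. On the parameterization and initialization of diagonal state space models. \emph{NeurIPS}, 2022.
\bibitem{halasz} G. Hal\'asz. On the first and second main theorem in Tur\'an's theory of power sums. In \emph{Studies in Pure Mathematics}, 1983.
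\bibitem{johansson} K. Johansson. Shape fluctuations and random matrices. \emph{Comm. Math. Phys.} 209, 2000.
\bibitem{kos} G. K\'os. Two Tur\'an type inequalities. \emph{Acta Math. Hungar.} 119, 2008.
\bibitem{lsv} M. Lachance, E. Saff, R. Varga. Inequalities for polynomials with a prescribed zero. \emph{Math. Z.} 168, 1979.
\bibitem{curse} Z. Li, J. Han, W. E, Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. \emph{JMLR} 23, 2022.
\bibitem{liuli} F. Liu, Q. Li. Autocorrelation matters: understanding the role of initialization schemes for state space models. arXiv:2411.19455.
\bibitem{ranmilo} Y. Ran-Milo et al. Provable benefits of complex parameterizations for structured state space models. arXiv:2410.14067.
\bibitem{safftotik} E. Saff, V. Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.
\bibitem{totik} V. Totik. \emph{Weighted Approximation with Varying Weight}. Springer, 1994.
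\bibitem{zhang} R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Put $n=2m$ and assume $n<L$. List the numbers $e^{-\Delta w_j}$ and their conjugates as the \emph{nodes} $b_j=e^{a_j+i\theta_j}$, $1\le j\le n$. From now on $j$ indexes nodes, so each damping appears twice and $\beta_j=\tanh(a_j/2)$. Let
\[
Q(z)=\prod_{j=1}^n(1-z/b_j),\qquad \mathcal I=\{P:\deg P<L,\ Q\text{ divides }P\}.
\]
Let $V$ be the orthogonal complement of $\mathcal I$, for the $H^2$ inner product, among complex polynomials of degree below $L$.

\begin{lemma}[Duality]\label{lem:dual}
The polynomial $v$ of \eqref{eq:model} lies in $V$, and
\[
\Loss^*=\inf_{\Im(w)}\ \min_{v\in V}\int|g_L-v|^2f\,d\sigma .
\]
For $f=g=1$, the inner minimum equals $\max_{0\ne P\in\mathcal I}|P(0)|^2/\|P\|^2$.
\end{lemma}

\begin{proof}
The coefficients of $v$ are real and have the form $v_k=\sum_j\alpha_jb_j^k$. Hence $\langle P,v\rangle=\sum_j\alpha_jP(b_j)=0$ for $P\in\mathcal I$.

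If the nodes are distinct, they are non-real, so the fractions in \eqref{eq:model} are nonzero. The $n$ sequences $(b_j^k)_k$ then span $V$, and the model realizes every real element of $V$. The minimizer over $V$ is real by conjugation symmetry. Every list of nodes is a limit of distinct lists with the same moduli. The space $V$ varies continuously along this limit, because the polynomials $z^kQ$ with $k<L-n$ form a basis of $\mathcal I$. Finally, the distance from $1$ to $V$ is the norm of its projection onto $\mathcal I$.
\end{proof}

Write $p_j(\lambda)=\sqrt{1-(1-\beta_j^2)e^{-\lambda}}$. Then $T=\sum_{j\le n}1/p_j$ decreases strictly to $n$. For $N>n$, let $\lambda_N$ solve $T(\lambda_N)=N$ if $T(0)>N$, and let $\lambda_N=0$ otherwise.

\begin{lemma}[The exponent]\label{lem:rate}\leavevmode
\begin{enumerate}
\item[(a)] We have $(p-\beta)^2\le d(p,\beta)\le(p-\beta)^2/(1-p^2)$. The map $a\mapsto\sqrt{d(p,\tanh(a/2))}$ is $\frac12$-Lipschitz on its domain.
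\item[(b)] With $p_j=p_j(\lambda_N)$, we have $\Psi_N=\sum_jd(p_j,\beta_j)/p_j$.
\item[(c)] If $\sqrt2\,n\le N\le L$, then $\sqrt{\Psi_N}\le\sqrt{\Psi_L}+\sqrt2\,nN^{-3/2}(L-N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bounds follow from the integral in \eqref{eq:d}. That integral also gives $|\partial_ad|=p-\beta\le\sqrt d$.

(b) Since $p_j'=(1-p_j^2)/(2p_j)$,
\[
\int_0^\lambda\frac{ds}{p_j(s)}=2\log\frac{1+p_j(\lambda)}{1+\beta_j}+\lambda
=\frac{d(p_j(\lambda),\beta_j)+\lambda}{p_j(\lambda)}.
\]
Sum over $j$ at $\lambda=\lambda_N$ and subtract $N\lambda_N$.

(c) We have $\partial_N\Psi_N=-\lambda_N$. Suppose $\lambda_N>0$. The function $-T'=\frac12\sum_j(p_j^{-3}-p_j^{-1})$ is decreasing. By convexity of the cube, its value at $\lambda_N$ is at least $\frac12(N^3/n^2-N)\ge N^3/(4n^2)$. Therefore $\Psi_N\ge\lambda_N^2N^3/(8n^2)$, which gives $|\partial_N\sqrt{\Psi_N}|\le\sqrt2\,nN^{-3/2}$. Integrate from $N$ to $L$.
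\end{proof}

We next attach a potential to a single node. For $t>0$, let
\[
\Gamma=\{e^{i\theta}:\tan^2(\theta/2)\ge t\},
\]
including the point $-1$, and let $\Omega$ be its complement in the Riemann sphere. For $0\le\beta\le1$, define on $\Omega$
\[
\omega=\frac{1-z}{1+z},\qquad Y=\sqrt{\omega^2+t},\qquad R_\beta=\sqrt{\beta^2+t},\qquad
G_\beta(z)=\log\left|\frac{Y+R_\beta}{\omega+\beta}\right|,
\]
with $\Re Y>0$. The function $G_\beta$ is harmonic except for a logarithmic pole at $(1+\beta)/(1-\beta)$. On $\Gamma$, both $\omega$ and $Y$ are imaginary, so $G_\beta$ extends continuously by zero. It is thus the Green function of $\Omega$ with that pole.

Put $y=\tan(\theta/2)$. On either side of $\Gamma$, the map $Y$ sends the normal pointing into $\Omega$ to the positive real direction, and $|Y'|=|y|(1+y^2)/(2\sqrt{y^2-t})$. The term $\log|\omega+\beta|$ is smooth across $\Gamma\setminus\{-1\}$. Hence the two normal derivatives of $G_\beta$ add up to
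\begin{equation}\label{eq:density}
k_\beta=\frac{|y|(1+y^2)}{\sqrt{y^2-t}}\cdot\frac{R_\beta}{\beta^2+y^2}.
\end{equation}
The Riesz measure of $G_\beta$ on $\Gamma$ is therefore $k_\beta\,d\sigma$. The endpoints and $-1$ carry no atoms, since $G_\beta$ is bounded near them. We set $k_\beta=0$ off $\Gamma$.

\begin{lemma}[One node]\label{lem:one}
Let $0\le\beta<p<1$. Put $r=\frac{1-\beta}{1+\beta}$, $t=\frac{p^2-\beta^2}{1-p^2}$ and $u=u_{p,\beta}=G_1/p-G_\beta$.
\begin{enumerate}
\item[(a)] There is a function $\kappa$ with $\int\kappa\,d\sigma=1$ and $\kappa(e^{i\theta})\le\min\{1/p,\ p/\sin^2(\theta/2)\}$ such that
\[
u(z)=u(0)+\log|1-rz|-\int\log|1-\bar\zeta z|\,\kappa(\zeta)\,d\sigma(\zeta),\qquad |z|\le1 .
\]
\item[(b)] We have $u\le0$ on the closed disk, and $-2u(0)=d(p,\beta)/p$.
\item[(c)] As $p\to0$, uniformly in $\beta$ and on compact subsets of the open disk,
\[
u(z)=-\frac{(p-\beta)^2}{2p}\,\Re\frac{1+z}{1-z}+O(p^2).
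\]
\end{enumerate}
\end{lemma}

\begin{proof}
The choice of $t$ gives $R_\beta=pR_1$.

(a) By \eqref{eq:density}, the Riesz measure of $u$ consists of a unit mass at $1/r$ and the density
\[
q=\frac{k_1}{p}\Big(1-p^2\frac{1+y^2}{\beta^2+y^2}\Big).
\]
The bracket vanishes at $y^2=t$, increases with $y^2$, and is at least $1-p^2/\sin^2(\theta/2)$. On $\Gamma$ we have $k_1\ge1$. Off $\Gamma$ we have $\sin^2(\theta/2)<t/(1+t)\le p^2$. So on the whole circle,
\[
q\ge p^{-1}\big(1-p^2/\sin^2(\theta/2)\big)_+ .
\]
The function $u-\log|1-rz|-\int\log|1-\bar\zeta z|\,q\,d\sigma$ is harmonic in the plane and grows at most logarithmically, so it is constant. Since $u=p^{-1}\log|z|+O(1)$ at infinity, $\int q\,d\sigma=1/p-1$. Take $\kappa=1/p-q$, and use $\int\log|1-\bar\zeta z|\,d\sigma=0$ for $|z|\le1$.

(b) On $\Gamma$ we have $u=0$. On the rest of the circle, $Y$ is positive and $|\omega+\beta|^2=R_\beta^2-Y^2$. With $s=Y/R_\beta$, convexity gives
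\[
u=p^{-1}\operatorname{artanh}(ps)-\operatorname{artanh}(s)\le0 .
\]
Since $u$ is subharmonic, $u\le0$ in the disk. At the origin,
\[
-2u(0)=2\log\frac{1+p}{1+\beta}-\Big(\frac1p-1\Big)\log\frac{1-\beta^2}{1-p^2}=\frac{d(p,\beta)}{p}.
\]

(c) We have $t=p^2-\beta^2+O(p^4)$, $R_\beta=p+O(p^3)$ and $Y=\omega+t/(2\omega)+O(p^4)$. Hence $G_\beta=(p-\beta)\Re(1/\omega)+O(p^2)$ and $G_1=\frac t2\Re(1/\omega)+O(p^4)$. Substitute these into $u$.
\end{proof}

Let $\varpi_z$ be the harmonic measure of $\Omega$ at $z$. Reflection in the circle fixes $\Gamma$ pointwise, so $\varpi_0=\varpi_\infty=k_1\,d\sigma$.

\begin{lemma}[Aligned nodes]\label{lem:aligned}
Let finitely many pairs $(p_j,\beta_j)$ in Lemma \ref{lem:one} have the same $t$, with $\sum_j1/p_j=L$. Put $U=\sum_ju_{p_j,\beta_j}$. If $P\ne0$ has degree at most $L$ and is divisible by $\prod_j(1-r_jz)$, then
\begin{equation}\label{eq:max}
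\log|P(z)|-U(z)\le\int\log|P|\,d\varpi_z,\qquad |z|<1 .
\end{equation}
Moreover, $\int\log k_1\,d\varpi_0\le\operatorname{artanh}\sqrt{t/(1+t)}$, and $k_1$ is bounded in $L^{4/3}(\sigma)$ uniformly for $t\le1$.
\end{lemma}

\begin{proof}
Here $U=LG_1-\sum_jG_{\beta_j}$. By the assumptions on $P$, the function $\log|P|-U$ is bounded above near each $1/r_j$ and near infinity. It therefore extends subharmonically to $\Omega$. Its boundary values are $\log|P|$, which gives \eqref{eq:max}.

The function $\log|R_1(1+\sqrt t/Y)|$ is positive and harmonic in $\Omega$. Its boundary values are $\log k_1$, away from the endpoints of $\Gamma$. So $\int\log k_1\,d\varpi_0$ is at most its value at $0$, which is $\log(R_1+\sqrt t)=\operatorname{artanh}\sqrt{t/(1+t)}$.

Finally, let $\theta_0=2\arctan\sqrt t\le\pi/2$. For $\theta_0<\theta\le\pi$,
\[
k_1^2=\frac{\sin^2(\theta/2)}{\sin\frac{\theta-\theta_0}2\,\sin\frac{\theta+\theta_0}2}\le\frac{\sqrt2\,\pi}{\theta-\theta_0}.
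\]
This and the evenness of $k_1$ give the $L^{4/3}$ bound.
\end{proof}

The last lemma handles arbitrary frequencies. Each potential in Lemma \ref{lem:one} is non-positive on the whole disk, so the potentials can be rotated independently and then added.

\begin{lemma}[Arbitrary nodes]\label{lem:cert}
Let $\delta,h>0$, let $M$ be an integer, and let $p_j\in[\beta_j,1)$ be positive. Suppose that
\begin{equation}\label{eq:load}
\sum_{j=1}^n\min\Big\{\frac1{p_j},\ \frac{p_j}{\sin^2((\theta-\theta_j)/2)}\Big\}\le M-h\qquad\text{for all }\theta .
\end{equation}
Put $a_j'=(a_j-\delta)_+$, $\beta_j'=\tanh(a_j'/2)$ and $u_j=u_{p_j,\beta_j'}$. Then $Q$ has a multiple $P$ of degree $M$, with $P(0)=1$, such that for $|z|\le1$
\begin{equation}\label{eq:rep}
\log|P(z)|=\sum_j\big[u_j(e^{-\delta-i\theta_j}z)-u_j(0)+e_j(z)\big]+\Re E(z).
\end{equation}
Here $E$ is analytic, $E(0)=0$ and $|E|\le2\pi^2/(h\delta)$. Each $e_j$ is at most $\delta/2$, and is $O(\delta)$ on compact subsets of the open disk. Furthermore,
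\begin{equation}\label{eq:norm}
\sqrt{\log\|P\|^2}\le\Big(\sum_j\frac{d(p_j,\beta_j)}{p_j}\Big)^{1/2}+\delta\Big(\sum_j\frac1{p_j}\Big)^{1/2}+\frac{28}{h\delta}.
\end{equation}
\end{lemma}

\begin{proof}
In all cases $\beta_j'<p_j$, so Lemma \ref{lem:one} supplies functions $\kappa_j$. By \eqref{eq:load}, the density
\[
\varrho(\zeta)=M-\sum_j\kappa_j(e^{-i\theta_j}\zeta)
\]
is at least $h$, and its mass is $M-n$. Cut $[0,2\pi]$ into $M-n$ intervals $I_l$ of unit mass for $\varrho\,d\sigma$. Each has length at most $2\pi/h$. Let $\vartheta_l$ be the center of mass of $I_l$, and define
\[
P(z)=Q(z)\prod_{l=1}^{M-n}(1-e^{-\delta-i\vartheta_l}z).
\]
Write $\ell_z(\theta)=\log(1-e^{-\delta-i\theta}z)$ and $E(z)=\sum_l\ell_z(\vartheta_l)-\int\ell_z\varrho\,d\sigma$. Expand $\ell_z$ about $\vartheta_l$ on each $I_l$. The linear term integrates to zero, and the remainder is at most $|I_l|\int_{I_l}|\ell_z''|\,d\theta$. With $s=e^{-\delta}|z|$, this gives
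\[
|E(z)|\le\frac{2\pi}h\int_0^{2\pi}\frac{s\,d\theta}{|1-se^{i\theta}|^2}=\frac{4\pi^2s}{h(1-s^2)}\le\frac{2\pi^2}{h\delta}.
\]

Lemma \ref{lem:one}(a) now gives \eqref{eq:rep}, with
\[
e_j(z)=\log\left|\frac{1-e^{-a_j-i\theta_j}z}{1-e^{-a_j'-\delta-i\theta_j}z}\right|.
\]
This is zero if $a_j\ge\delta$, and in any case it is $O(\delta)$ on compact sets. For $|\zeta|=1$, the quantity $e^a|1-e^{-a}\zeta|^2=2\cosh a-2\Re\zeta$ increases with $a\ge0$. Hence $e_j\le\delta/2$ on the circle, and so on the disk.

By Lemma \ref{lem:one}(b), twice the $j$th bracket in \eqref{eq:rep} is at most $d(p_j,\beta_j')/p_j+\delta\mathbf 1_{a_j<\delta}$. If $a_j<\delta$, then $\beta_j'=0$ and $p_j\le\sqrt{d(p_j,\beta_j')}$. In both cases, Lemma \ref{lem:rate}(a) bounds this quantity by
\[
\frac1{p_j}\Big(\sqrt{d(p_j,\beta_j')}+\frac\delta2\Big)^2\le\frac1{p_j}\Big(\sqrt{d(p_j,\beta_j)}+\delta\Big)^2 .
\]
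Since $\Re E$ has mean zero on the circle, convexity gives $\int e^{2\Re E}d\sigma\le\cosh(2\|E\|_\infty)\le e^{2\|E\|_\infty^2}$. Therefore
\[
\log\|P\|^2\le\sum_j\frac1{p_j}\Big(\sqrt{d(p_j,\beta_j)}+\delta\Big)^2+2\|E\|_\infty^2 .
\]
Minkowski's inequality and $2\sqrt2\,\pi^2<28$ give \eqref{eq:norm}.
\end{proof}

\section{Proofs of Theorem \ref{thm:law} and Corollary \ref{cor:states}}\label{app:law}

\begin{proof}[Proof of Theorem \ref{thm:law}]
\emph{Lower bound.} Fix any imaginary parts. Put
\[
h=\frac{\sqrt L}{8\varepsilon^2},\qquad\delta=\frac{15\varepsilon}{\sqrt L},\qquad M=L-1,\qquad N=M-h .
\]
Since $\varepsilon\ge L^{-1/4}$, we have $h\le L/8$. Thus $N\ge3L/4\ge\sqrt2\,n$. The numbers $p_j=p_j(\lambda_N)$ satisfy $\sum_j1/p_j\le N$, which implies \eqref{eq:load}. By \eqref{eq:norm} and Lemma \ref{lem:rate}(b), there is $P\in\mathcal I$ with $P(0)=1$ and
\[
\sqrt{\log\|P\|^2}\le\sqrt{\Psi_N}+15\varepsilon+15\varepsilon .
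\]
Next, $hnL^{-3/2}\le\varepsilon/8$ and $nL^{-3/2}\le\varepsilon/2$. So Lemma \ref{lem:rate}(c) gives
\[
\sqrt{\Psi_N}\le\sqrt{\Psi_L}+2.2\,(h+1)nL^{-3/2}\le\sqrt{\Psi_L}+2\varepsilon .
\]
By Lemma \ref{lem:dual}, the loss is at least $\|P\|^{-2}$, as required.

\emph{Upper bound.} If $\lambda_L=0$, then $\Psi_L=0$ and the zero output suffices. Otherwise take all $\theta_j=0$ and $p_j=p_j(\lambda_L)$. These pairs $(p_j,\beta_j)$ all have $t=e^{\lambda_L}-1$, and $\sum_j1/p_j=L$, so Lemma \ref{lem:aligned} applies. Lemmas \ref{lem:rate}(b) and \ref{lem:one}(b) give $-2U(0)=\Psi_L$. For any $P\in\mathcal I$ with $P(0)=1$, inequality \eqref{eq:max} and Jensen's inequality yield
\[
\Psi_L\le\int\log\frac{|P|^2}{k_1}\,d\varpi_0+\int\log k_1\,d\varpi_0
\le\log\|P\|^2+\operatorname{artanh}\sqrt{\frac t{1+t}} .
\]
Finally, $\sqrt{t/(1+t)}\le\min_jp_j\le n/L$. Thus $\|P\|^{-2}\le\sqrt{(L+n)/(L-n)}\,e^{-\Psi_L}$, and Lemma \ref{lem:dual} completes the proof.
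\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:states}]
We have $\lambda_L>0$ exactly when $n>\beta L$, and then every $p_j(\lambda_L)$ equals $n/L$. Lemma \ref{lem:rate}(b) gives the formula for $\Psi_L$. Now let $n=\beta L+s\sqrt L+O(1)$ with $s>0$ fixed. Since $\beta\to0$, we have $\varepsilon\to0$, and $\Psi_L\to s^2$ by Lemma \ref{lem:rate}(a). Hence $\Loss^*\to e^{-s^2}$. The claim follows because $\Loss^*$ is non-increasing in $m$.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{app:limit}

We use the fact that a bounded sequence in $H^2$ converges weakly if and only if it converges locally uniformly in the disk. All nodes now have the same $a$ and $\beta$, with $\beta\sqrt L\to\tau$.

\begin{proof}
\emph{Step 1: multiples of $Q$ approximate $S_\mu$.} Suppose $\mu_L\to\mu$ weakly. Fix $\eta\in(0,1)$. Choose a continuous even function $\chi$ on the circle, with values in $[0,1]$, that equals $1$ for angles $|\theta|\le2\eta$ and $0$ for $3\eta\le|\theta|\le\pi$. Then $\chi*\mu_L\to\chi*\mu$ uniformly. Set
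\[
p_j=\max\big\{\beta,\ L^{-1/2}\big((\chi*\mu_L)(\theta_j)+\eta\big)\big\}=O(L^{-1/2}).
\]

To check \eqref{eq:load}, fix $\theta$, and suppose that $s\sqrt L$ nodes have angle within $\eta$ of it. Each of them has $p_j\ge(s+\eta)/\sqrt L$. Together they contribute at most $Ls/(s+\eta)$, where $s\le\nu+o(1)$. The other nodes contribute $O(\eta^{-2})$ in total. So for some $\alpha=\alpha(\eta)>0$ and all large $L$, the sum in \eqref{eq:load} is at most $(1-2\alpha)L$.

Apply Lemma \ref{lem:cert} with $M=\lfloor(1-\alpha)L\rfloor$, $h=\alpha L/2$ and $\delta=L^{-3/4}$. Put $F_L=P\exp(\sum_ju_j(0))$. Since $n\delta\to0$ and $h\delta\to\infty$, equation \eqref{eq:rep} and $u_j\le0$ give
\[
\|F_L\|_\infty\le1+o(1).
\]
Let $\psi(s)=(s-\tau)_+^2/s$, extended continuously by $\psi(0)=0$. We have $\beta_j'\sqrt L\to\tau$ and $\sum_jp_j^2\to0$. Thus Lemma \ref{lem:one}(c) gives, locally uniformly,
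\[
\log|F_L(z)|\to\log|S^\eta(z)|,\qquad
S^\eta(z):=\exp\Big(-\frac12\int\frac{\zeta+z}{\zeta-z}\,\psi(\chi*\mu+\eta)\,d\mu(\zeta)\Big).
\]
As $F_L(0)>0$, it follows that $F_L\to S^\eta$ weakly in $H^2$.

When $\eta\to0$, the function $\chi*\mu+\eta$ converges pointwise and boundedly to $\zeta\mapsto\mu\{\zeta\}$. By dominated convergence, $S^\eta\to S_\mu$ weakly. Since $\|S_\mu\|=1$,
\begin{equation}\label{eq:strong}
\limsup_{L\to\infty}\|F_L-S_\mu\|^2\le2-2\Re\langle S^\eta,S_\mu\rangle\longrightarrow0\qquad(\eta\to0).
\end{equation}

\emph{Step 2: the lower bound.} Let $v_L$ be the polynomials of the models. Pass to a subsequence that realizes $\liminf\Loss$, which we may assume finite. Since $f$ is bounded below, $(v_L)$ is bounded, and we may assume $v_L\to v$ weakly. For fixed $k\ge0$ and $\eta$, we have $z^kF_L\in\mathcal I$ for large $L$. Hence
\[
|\langle v,z^kS_\mu\rangle|=\lim_L|\langle v_L,z^k(S_\mu-F_L)\rangle|\le\sup_L\|v_L\|\cdot\limsup_L\|F_L-S_\mu\| .
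\]
By \eqref{eq:strong}, the left side is zero, so $v\in K_\mu$. Weak lower semicontinuity gives $\liminf\Loss\ge J(\mu)$.

\emph{Step 3: the upper bound.} Fix $\mu\in\mathcal M_\nu$. For each set $\{\zeta,\bar\zeta\}$ of conjugate atoms, give $\lfloor m\,\mu(\{\zeta,\bar\zeta\})/\nu\rfloor$ states the corresponding frequency. Place the remaining states arbitrarily. For every atom $\zeta$, real or not, this supplies $(\mu\{\zeta\}+o(1))\sqrt L$ nodes at $e^a\zeta$.

We claim that every weak limit $P$ of a bounded sequence $P_L\in\mathcal I$ lies in $S_\mu H^2$. We may assume $P\neq0$. Take an atom of mass $s>\tau$ and rotate it to $1$. Let $k=(s+o(1))\sqrt L$ be the number of nodes supplied there, and put $p=k/L$. For large $L$ we have $p>\beta$, so Lemma \ref{lem:aligned} applies with $U=k\,u_{p,\beta}$. By \eqref{eq:max} and Jensen's inequality,
\[
\big(|P_L(z)|e^{-U(z)}\big)^{1/2}\le\int|P_L|^{1/2}\,d\varpi_z .
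\]
The right side is harmonic in the disk. By H\"older's inequality, its value at $0$ is at most $\|P_L\|^{1/2}\|k_1\|_{4/3}$, which is bounded. So the left side has uniformly bounded means on all circles $|z|=\rho<1$. By Lemma \ref{lem:one}(c), $U\to\log|S|$ locally uniformly, where
\[
S(z)=\exp\Big(-\frac{(s-\tau)^2}2\,\frac{1+z}{1-z}\Big).
\]
Letting $L\to\infty$ on each circle shows that $P/S\in H^{1/2}$.

Every nonzero function in $H^{1/2}$ factors, uniquely up to unimodular constants, into a Blaschke product, a singular inner function and an outer function \cite[Chapter II]{garnett}. Hence the singular measure of $P$ has mass at least $(s-\tau)^2/2$ at this atom. This holds at every such atom, which proves the claim.

Now take $v\in K_\mu$, and let $P_L$ be its orthogonal projection onto $\mathcal I$. By the claim, $\|P_L\|^2=\langle v,P_L\rangle\to0$. The truncation of $v$ to degrees below $L$, minus $P_L$, lies in $V$ and converges to $v$ in norm. Since $f$ is bounded, Lemma \ref{lem:dual} gives $\limsup\Loss^*\le J(\mu)$.

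\emph{Step 4: conclusion.} Choose models whose losses tend to $\liminf\Loss^*$ along a subsequence. By compactness, we may assume that their frequency measures converge to some $\mu_0\in\mathcal M_\nu$. Steps 2 and 3 give
\[
J(\mu_0)\le\liminf\Loss^*\le\limsup\Loss^*\le\inf_{\mathcal M_\nu}J .
\]
So the limit exists and the infimum is attained.
\end{proof}

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

\begin{proof}
Write $S=S_\mu$. Since $\sum_\zeta(\mu\{\zeta\}-\tau)_+^2\le A$, we have $S(0)^2\ge e^{-A}$. Equality holds when all the mass of $\mu$ is at $1$, or all of it is at $-1$.

In both examples $f=|D|^2$, where $D$ and $1/D$ are bounded and analytic. Thus $J(\mu)$ is the squared norm of the projection of $D$ onto $(DK_\mu)^\perp$. Let $\Pi$ be the orthogonal projection from $L^2$ onto $H^2$. A function $F\in H^2$ lies in $(DK_\mu)^\perp$ exactly when $P=\Pi(\bar DF)$ lies in $SH^2$. The map $F\mapsto P$ is a bijection of $H^2$, with $F=\Pi(P/\bar D)$ and $\langle F,D\rangle=P(0)$.

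(a) Here $D=\sqrt{1-\phi^2}/(1-\phi z)$, so
\[
(1-\phi^2)\|F\|^2=\|(1-\phi z)P\|^2-\phi^2|P(0)|^2 .
\]
Among $P\in SH^2$ with $P(0)=1$, the least value of $\|(1-\phi z)P\|^2$ is $S(0)^{-2}$. Hence $J(\mu)=(1-\phi^2)/(S(0)^{-2}-\phi^2)$. Minimize over $\mu$ and apply Theorem \ref{thm:limit}.

(b) Here $D=1+\phi z$, and the condition on $F$ reads $(z+\phi)F-\phi F(0)=zSq$ with $q\in H^2$. Writing $q=q(-\phi)+(z+\phi)q_1$ shows that
\[
(DK_\mu)^\perp=zSH^2\oplus\mathbb CF_0,\qquad F_0=\frac{zS(z)+\phi S(-\phi)}{z+\phi}.
\]
The sum is orthogonal because $\overline{zS}F_0$ has only negative Fourier modes. The projection of $D$ onto $zSH^2$ has squared norm $\phi^2S(0)^2$. Also $\langle F_0,D\rangle=S(0)$, and the Poisson formula gives $\|F_0\|^2=(1-\phi^2|S(-\phi)|^2)/(1-\phi^2)$. Therefore
\[
J(\mu)=S(0)^2\Big(\phi^2+\frac{1-\phi^2}{1-\phi^2|S(-\phi)|^2}\Big).
\]
This is strictly increasing in both $S(0)$ and $|S(-\phi)|$. Finally,
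\[
-\log|S(-\phi)|^2=\sum_\zeta(\mu\{\zeta\}-\tau)_+^2\,\frac{1-\phi^2}{|\zeta+\phi|^2}\le A\,\frac{1+\phi}{1-\phi}.
\]
Equality holds if all the mass is at $-1$, and for $\nu>\tau$ only then. That measure also minimizes $S(0)$, so Theorem \ref{thm:limit} gives the result.
\end{proof}

\end{document}
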